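# From Bias Detection to Preference Recovery: A $K!$ Law for Label-Neutral Populations in Human–AI Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

An assistant that learns from behavior needs its users' true preferences, but it rarely has a correct model of their biases. We study what withholding rewards reveals about a population in a $K$-armed Bernoulli bandit. Biases and learning rules are unknown, vary across users, and may be correlated with preferences. Our standing assumption is *neutrality*: users treat arm labels symmetrically.

First, suppose the population has $m$ preference profiles and its behaviors satisfy a non-degeneracy condition. If $m<K!$, then for almost all profiles, finitely many rounds identify every profile up to scale, among explanations with at most $m$ profiles. The expected number of withheld rewards per user can be arbitrarily small. The threshold is exact: if $m\ge K!$ and every action always has positive probability, then for almost all profiles no finite horizon suffices, even if the observer also forces actions.

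Second, allow any number of profiles, bounded away from zero, and suppose users settle on some arm when rewarded but not when all rewards are withheld. A property of the preference distribution is identifiable over this class if and only if it is a function of $K!$ explicit moments. Consequently, the Nash welfare difference is, up to a factor, the only identifiable average that compares two arms in agreement with each user's own ranking.

## 1 Introduction

Learning from human behavior confounds what people want with how they misperceive and misjudge. Armstrong and Mindermann [3] showed that a policy does not determine a reward when the agent's rationality is unknown, and that preferring the simplest explanation does not resolve the ambiguity.

Biechy, Li, He and Qiu [4] proposed a concrete intervention. Their observer sees a bandit user's actions, never sees rewards, and may replace a reward by zero. They prove that this detects a specified form of confirmation bias in a Thompson sampler with a known posterior. Their test does not recover the user's preferences. They leave open heterogeneous types, other policies, and populations, which they single out as the deeper problem.

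We address these together: *which preferences can zero-reward interventions recover from a population when the observer has no model of its users?*

Two features of the intervention make an answer possible. Withholding multiplies an arm's success rate by a known factor before any bias acts. The observer can also shuffle the arm labels, so that a bias cannot be tied to a particular arm. Each unknown feature of behavior then appears in up to $K!$ relabeled experiments. We show that $K!$ is exactly the resulting capacity, in two senses.

This paper makes three contributions.

- **A Sharp Threshold for Preference Recovery.** Fewer than $K!$ generic profiles, held by neutral and responsive users, are recovered up to scale as the sparsest explanation of finite-horizon data (Theorem 4.1). From $K!$ profiles on, this fails at every finite horizon for behaviors with full support (Theorem 4.3).
- **Coverage of Trapped Users.** Thompson samplers with a common Beta prior and heterogeneous belief-dependent distortions are responsive for all but countably many bias strengths, provided neither outcome is suppressed completely (Proposition 3.4). They may lock in on a bad arm forever.
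- **A Complete Description Beyond the Threshold.** Over all settling populations, the identifiable properties are exactly the functions of $K!$ harmonic moments (Theorem 5.3). Nash welfare comparisons are identifiable. Majority margins and utilitarian comparisons are not (Corollary 5.4).

## 2 Related Work

**Reward inference with and without a user model.** Guo et al. [7] estimate rewards from the actions of a known bandit algorithm. Petriconi, Menet and Vernade [11] allow a family of randomized learners, but target the learner's internal estimates. Amin, Jiang and Singh [2] identify rewards by varying the task of an agent who acts optimally. Shah et al. [14] learn biases from data under additional assumptions. We recover true rewards without assuming optimality, low regret or Bayesian updating.

**Mixtures of preferences.** Zhao, Piech and Xia [17] prove generic identifiability for mixtures of up to $\lfloor (K-2)/2\rfloor!$ Plackett–Luce models. Their choice rule is known and their data are rankings, so neither result implies the other. Hunter, Wang and Hettmansperger [8] use symmetry to identify univariate location mixtures with an unknown common component. Here each component has its own unknown sequential behavior.

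**Welfare under unknown noise.** Exchangeable noise is a classical identifying assumption in discrete choice [6]. Lewbel [10] recovers mean latent utility by integrating choices against a regressor with large support, and the estimator in Section 5 builds on that idea. Siththaranjan, Laidlaw and Hadfield-Menell [15] show that standard preference learning aggregates by Borda count. Kaneko and Nakamura [9] characterize Nash welfare by axioms, whereas we obtain it from identifiability.

**Borrowed tools.** Locating sources from the subspace they span is the principle of MUSIC [13]. Harmonic polynomials of reflection groups and their mean-value property are classical [16]. Our use of auxiliary noise to relate two distributions is similar in spirit to Pomatto, Strack and Tamuz [12].

## 3 Problem Setup

**Environment and observer.** There are $K\ge2$ arms. A user's *profile* is the vector $\mu\in(0,1]^K$ of true mean rewards, and we write $x=\log\mu$ coordinatewise.

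In round $t$ the user proposes an arm $a_t$. The observer picks the executed arm $b_t$ and an intervention $I_t\in\{0,1\}$. The delivered reward is
$$r_t=(1-I_t)\,r_t^\dagger,\qquad r_t^\dagger\sim\mathrm{Bernoulli}(\mu_{b_t}).$$
The user sees $b_t$ and $r_t$, but not $I_t$. The observer sees the transcript $(a_t,b_t,I_t)_t$, but no rewards. An observer policy is *non-coercive* if $b_t=a_t$ always.

**Users.** A *behavior* is any randomized rule that maps the user's past to the next proposal. Priors, perception errors and hidden states are all part of this rule.

**Definition 3.1 (Neutral Population).** A behavior is *neutral* if it is unchanged by every relabeling of the arms. A *neutral population* is any joint distribution of a neutral behavior and a profile.

If users learn about the arms only by playing, the observer can enforce neutrality by giving each user an independent uniform labeling. A mixture of behaviors is again a behavior. A population with $m$ profiles is therefore described by profiles $\mu^1,\dots,\mu^m$, shares $w_i>0$ and one behavior $\pi_i$ per profile, however diverse the users within a group are. Users are sampled independently, and each is met for one session.

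**Definition 3.2 (Equivalence and the Sparse Protocol).** Two populations are *$T$-equivalent* if their $T$-round transcripts have the same law under every observer policy. The *sparse protocol* is the non-coercive policy with independent $I_t\sim\mathrm{Bernoulli}(\varepsilon_t)$, for any fixed numbers $\varepsilon_t\in(0,1)$.

The expected number of forced failures per user, $\sum_t\varepsilon_t$, can be as small as desired.

**Responsiveness.** A user who ignores rewards reveals nothing, so some non-degeneracy is needed. A *script* of length $t$ is a sequence $e=(a_1,b_1,\dots,a_{t-1},b_{t-1},a_t)$. It is *free* if $b_s=a_s$ for all $s$.

For $R\subseteq[t-1]$, let $p(e,R)$ be the probability that the user makes the proposals in $e$ when the executed arms are those in $e$ and the successes occur exactly in $R$. For $A\subseteq[t-1]$ define
$$c(e,A)=\sum_{R\subseteq A}(-1)^{|A\setminus R|}p(e,R),\qquad \alpha_k(e,A)=\#\{s\in A:b_s=k\}.$$
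Thus $c(e,A)$ is the joint effect of the rewards in $A$. We call $\alpha(e,A)$ its *degree*.

**Definition 3.3 (Responsive Behavior).** A behavior *responds at degree* $\alpha\in\mathbb N^K$ if $c(e,A)\neq0$ for some free script $e$ and some $A$ with $\alpha(e,A)=\alpha$. It is *responsive* if it responds at every degree. It has *full support* if every $p(e,R)$ is positive.

The signs of the effects are unrestricted, so a responsive user may even avoid rewards.

**Proposition 3.4 (Biased Thompson Samplers Are Responsive).** *Take any mixture of Thompson samplers with a common prior $\mathrm{Beta}(a_0,b_0)$ on every arm. Each user has her own functions $u,f:(0,1)\to(0,1]$. When the executed arm has posterior mean $\tilde\mu$, she perceives a success correctly with probability $u(\tilde\mu)$ and a failure correctly with probability $f(\tilde\mu)^\kappa$. The mixture is neutral and has full support. It is responsive for all but countably many $\kappa>0$.*

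The proof is in Appendix A.5. This family contains the static channels of [4] with $u>0$ and $v<1$. It also contains their confirmation kernels that never suppress failures completely, and these remain confirmation kernels for every $\kappa\ge1$.

## 4 Theoretical Analysis: Recovering Preference Profiles

Table 1 lists the assumptions behind each result.

**Table 1. Scope of the results.** All populations are neutral.

| Profiles | Behaviors | Conclusion |
|---|---|---|
| $m<K!$, generic | Responsive | Every profile is identified up to scale at a finite horizon, among explanations with at most $m$ profiles (Thm. 4.1) |
| $m\ge K!$, generic | Full support | Not identified at any finite horizon (Thm. 4.3) |
| Any law bounded away from zero | Settling | Exactly the functions of $K!$ moments are identifiable (Thm. 5.3) |

**Theorem 4.1 (Preference Recovery Below $K!$).** *Fix $m<K!$, shares $w_i>0$, and neutral responsive behaviors $\pi_1,\dots,\pi_m$, which need not be distinct. There is a finite $T$, depending only on the behaviors, such that the following hold for Lebesgue-almost every $(\mu^1,\dots,\mu^m)$.*

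1. *Suppose a neutral population with at most $m$ profiles has the same $T$-round transcript law under the sparse protocol. Then it has exactly $m$ profiles, and they are positive multiples of $\mu^1,\dots,\mu^m$ in some order.*
2. *Center each $\log\mu^i$ to have coordinate sum zero, and suppose a compact set containing these points is known. Then $n$ transcripts estimate the set of these points within Hausdorff distance $O(n^{-1/2}\log n)$, with probability tending to one. The estimator uses neither $m$ nor the behaviors.*

The proof is in Appendix A.3. The competing population may have any neutral behaviors, responsive or not. In particular, each group's true ranking and all its ratios $\mu^i_k/\mu^i_l$ are determined.

The proof has two main steps. Relabeling an experiment of degree $\alpha$ produces a vector in $\mathbb R^{K!}$, which combines one monomial vector per profile with unknown coefficients. Raising the degree by one on every arm changes the coefficients but keeps the directions, so the data reveal the span of those directions. A rigidity lemma then shows that no further profile lies in all these spans, even when they are hyperplanes.

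The horizon in this argument can be enormous. Slightly below the threshold it is explicit and linear in $m$.

**Proposition 4.2 (Explicit Horizon).** *Let $m\le K!-K$. The conclusions of Theorem 4.1 hold at horizon $T$ as soon as each neutral behavior responds, through scripts of length at most $T$, at the degrees $(0,1,\dots,K-1)+j\mathbf 1$ for $0\le j<m$. For*
$$T=\tfrac12K(K-1)+K(m-1)+1,$$
*almost every point of the polytope of neutral $T$-round behaviors has this property.*

The proof is in Appendix A.3. At $K!$ profiles, the spans fill the whole space.

**Theorem 4.3 (Non-Identifiability From $K!$ On).** *Fix $m\ge K!$, shares $w_i>0$, and neutral behaviors with full support. For almost every $(\mu^1,\dots,\mu^m)$ and every finite $T$, each sufficiently close list of $m$ profiles belongs to a neutral population that has the same shares and is $T$-equivalent to the true one.*

The proof is in Appendix A.4. For responsive behaviors with full support, such as those of Proposition 3.4, generic finite-horizon recovery is therefore possible if and only if $m<K!$.

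**Remark 4.4 (Why the restrictions are there).**

- *Intervention.* Without zeroing, a user with profile $\mu\in(0,1)^K$ is indistinguishable from one with profile $1-\mu$ who swaps success and failure, as in [4, Theorem 4.3].
- *Scale and neutrality.* Overlooking a fixed fraction of successes mimics a rescaled profile, as in [4, Remark 5.4]. If that fraction could depend on the arm's identity, the ratios would be lost too.
- *Sparsity.* One profile with random inattention can mimic several profiles (Appendix A.7), so competing explanations must be limited in size.

## 5 Unrestricted Populations and Identifiable Welfare

We now allow every user a different profile and ask for properties of the whole distribution. To count users equally, the observer needs a behavioral landmark that they share. We use the fact of settling on an arm, whether or not it is a good one.

Call a user *undecided* at time $T$ if no arm receives more than $3T/4$ of her first $T$ proposals. Let $F_T(\nu)$ be her probability of being undecided in an unaltered bandit with means $\nu\in[0,1]^K$.

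**Definition 5.1 (Settling Population).** A neutral population is *settling* if its profiles lie in $[e^{-M},1]^K$ for some finite $M$ and the following hold.

- **(S1)** $\mathbb E\,F_T(0)\to1$.
- **(S2)** Let $\nu$ be log-uniform on $[T^{-2},1]^K$ and independent of the user. For all $\eta,q>0$,
$$\mathbb E\big[F_T(\nu)\,\mathbf 1\{\max_k\nu_k\ge\eta\}\big]=o\big((\log T)^{-q}\big).$$

Uniform-prior Thompson samplers satisfy both conditions, including those who overlook random fractions of successes bounded away from one (Lemma A.3).

Let $G$ be the law of $x=\log\mu$. A property $\Psi(G)$ is *identifiable* if it takes the same value on any two settling populations that are $T$-equivalent for all $T$.

**Definition 5.2 (Harmonic Moments).** Let $\mathcal H$ be the space of polynomials $h$ on $\mathbb R^K$ such that $\sum_k\partial_k^jh=0$ for $j=1,\dots,K$. The *harmonic moments* of $G$ are the numbers $\int h\,dG$ for $h\in\mathcal H$.

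The space $\mathcal H$ has dimension $K!$ and is spanned by $\prod_{k<l}(x_k-x_l)$ and its partial derivatives [16]. For $K=2$ it is spanned by $1$ and $x_1-x_2$. For $K\ge3$ it also contains $(x_1-x_3)^2-(x_2-x_3)^2$.

**Theorem 5.3 (Complete Characterization).** *A property $\Psi(G)$ is identifiable over settling populations if and only if it depends on $G$ only through its harmonic moments. Each harmonic moment has an explicit non-coercive estimator that is consistent when $n\to\infty$ users are observed for $n$ rounds each.*

The proof is in Appendices A.6 and A.7. No continuity or linearity of $\Psi$ is assumed.

**Corollary 5.4 (Uniqueness of Nash Welfare).** *Let $h$ be a locally bounded measurable score on $(-\infty,0]^K$ that never opposes a user's ranking of arms 1 and 2, meaning $h(x)(x_1-x_2)\ge0$. Its population average is identifiable over settling populations if and only if*
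$$h=C\,(\log\mu_1-\log\mu_2)\quad\text{for some constant }C\ge0.$$

The arm that maximizes Nash welfare $\mathbb E\log\mu_k$ can therefore be found without a model of the biases. The majority margin, the Borda margin and the utilitarian difference $\mathbb E[\mu_1-\mu_2]$ are not identifiable. The last remains so if each profile is first normalized by its sum or its maximum.

**Corollary 5.5 (Shares).** *Suppose the population in Theorem 4.1 is also settling. For almost all profiles, every settling population with at most $m$ profiles that is $T$-equivalent to it for all $T$ has the same profiles up to scale and the same shares.*

Both corollaries are proved in Appendix A.8.

## 6 Discussion

**Scope of the results.** Neutrality describes blind trials. It excludes users who recognize the options and bring knowledge about them. We also assume that users cannot tell which failures were forced. Theorem 4.3 concerns finite horizons and does not rule out recovery from infinite ones. Theorem 5.3 concerns identifiability over a whole class, and a particular population may reveal more.

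**Confirmation traps.** Theorem 4.1 allows lock-in. Condition (S1) does not allow lock-in on an arm that never pays. Under (S2) alone, Appendix A.6 shows that the estimator targets $\mathbb E[F_T(0)h(x)]$, which weights each user by her probability of avoiding that kind of lock-in.

**From identification to practice.** The sparse protocol trades a small burden per user for a larger number of users, and we do not bound the constants in its error rate. The estimator of Theorem 5.3 withholds most rewards. Either protocol belongs in a study to which participants have consented. We report no experiments, and optimal sample sizes remain open.

## A Proofs

Write $N=K!$. For $\sigma\in S_K$ and $x,\xi\in\mathbb R^K$, set
$$x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(K)}),\qquad v_\xi(x)=\big(e^{\langle\xi,x_\sigma\rangle}\big)_{\sigma\in S_K}\in\mathbb R^N.$$
We use two standard facts.

- **(F1)** Evaluating $r$ linearly independent real-analytic functions on $\mathbb R^K$ at $m$ points gives a matrix of rank $\min(r,m)$, for almost all choices of the points.
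- **(F2)** $\det[e^{\lambda_iu_j}]\ne0$ when the real numbers $\lambda_i$ are distinct and the real numbers $u_j$ are distinct.

### A.1 What transcripts determine

Put $D(e,A)=\mathbb E\big[c(e,A)\prod_k\mu_k^{\alpha_k(e,A)}\big]$, where the expectation is over the population.

**Lemma A.1.** *If two populations have the same $D(e,A)$ for all scripts of length at most $T$, they are $T$-equivalent. Conversely, for free scripts of length at most $T$, each $D(e,A)$ is a known linear function of the $T$-round law under the sparse protocol.*

*Proof.* Fix a script $e$ of length $t$ and interventions $I_1,\dots,I_{t-1}$. Let $B=\{s<t:I_s=0\}$. The probability of this partial transcript is the product of the observer's own decision probabilities and
$$\mathbb E\sum_{R\subseteq B}p(e,R)\prod_{s\in R}\mu_{b_s}\prod_{s\in B\setminus R}(1-\mu_{b_s})=\sum_{A\subseteq B}D(e,A).$$
This proves the first claim. For free scripts under the sparse protocol, the observer's factor is known and positive for every $B$. Möbius inversion gives the second claim. ∎

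Let $\sigma e$ be the script with every arm relabeled by $\sigma$. Neutrality gives $c(\sigma e,A)=c(e,A)$. Hence, in a population with log-profiles $x^1,\dots,x^m$,
$$\big(D(\sigma e,A)\big)_{\sigma}=\sum_{i=1}^m w_i\,c_i(e,A)\,v_{\alpha(e,A)}(x^i).\tag{1}$$

### A.2 A rigidity lemma

Let $\mathcal G$ be the set of $\alpha\in\mathbb N^K$ with distinct entries and $|\alpha|<N!$. It contains $(0,1,\dots,K-1)$. For $X=(x^1,\dots,x^m)$, write
$$U_\alpha(X)=\operatorname{span}\{v_\alpha(x^1),\dots,v_\alpha(x^m)\}.$$

**Lemma A.2.** *Let $m<N$. For almost every $X$, any $y\in\mathbb R^K$ such that $v_\alpha(y)\in U_\alpha(X)$ for all $\alpha\in\mathcal G$ lies in $x^i+\mathbb R\mathbf 1$ for some $i$.*

*Proof.* First take $m=N-1$, and define
$$\Delta(\xi;X,y)=\det\big[v_\xi(x^1),\dots,v_\xi(x^{N-1}),v_\xi(y)\big].$$

**Step 1: the hypothesis forces $\Delta\equiv0$ in $\xi$.** The determinant vanishes on $\mathcal G$. It also vanishes when $\xi$ has a repeated entry, because two rows then coincide. So it vanishes at all $\alpha\in\mathbb N^K$ with $|\alpha|<N!$.

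Write $\Delta(\xi)=\sum_{j=1}^JC_je^{\langle\ell_j,\xi\rangle}$ with distinct $\ell_j\in\mathbb R^K$ and $J\le N!$. For each $j$, a product of $J-1$ affine functions gives a polynomial $q(z)=\sum_\alpha q_\alpha z^\alpha$ that equals one at $e^{\ell_j}$ and zero at the other points $e^{\ell_{j'}}$. Then $C_j=\sum_\alpha q_\alpha\Delta(\alpha)=0$.

**Step 2: linear structure.** In the Leibniz expansion of $\Delta$, each term is $\pm e^{\langle\ell,\xi\rangle}$ with $\ell$ a linear function of $(X,y)$. The sum vanishes identically exactly when the positive and negative terms can be paired with equal $\ell$. Therefore $\{(X,y):\Delta\equiv0\}$ is a finite union of linear subspaces.

Those subspaces that do not project onto the whole $X$-space account for a null set $E$ of tuples $X$. It remains to show that a subspace $W$ of the union that does project onto it is contained in $\{y-x^i\in\mathbb R\mathbf 1\}$ for some $i$.

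**Step 3: a generic direction.** Let $\gamma$ be the cycle $k\mapsto k+1\pmod K$. Call $d\in\mathbb R^K$ *good* if it has distinct entries and, for $\sigma\ne\sigma'$, the vector $d_\sigma-d_{\sigma'}$ is parallel to $d-d_\gamma$ only when $\{\sigma,\sigma'\}=\{\mathrm{id},\gamma\}$.

Almost every $d$ is good. For $K=2$ there is only one pair. For $K\ge3$, suppose a pair gives parallel vectors on a set of positive measure. Then, as polynomials in $d$,
$$(d_{\sigma(k)}-d_{\sigma'(k)})(d_l-d_{l+1})=(d_{\sigma(l)}-d_{\sigma'(l)})(d_k-d_{k+1})\quad\text{for all }k,l.$$
The forms $d_k-d_{k+1}$ are pairwise non-proportional. Unique factorization gives $d_{\sigma(k)}-d_{\sigma'(k)}=C(d_k-d_{k+1})$, with one constant $C$ for all $k$. Since $\sigma\neq\sigma'$, we have $C=\pm1$, and the pair is $\{\mathrm{id},\gamma\}$.

**Step 4: collinear tuples.** Let $X=(\lambda_1d,\dots,\lambda_{N-1}d)$ with $d$ good and the $\lambda_i$ distinct. Suppose $\Delta(\cdot\,;X,y)\equiv0$. We claim that $y\in\lambda_id+\mathbb R\mathbf 1$ for some $i$.

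Put $u_\sigma=\langle\xi,d_\sigma\rangle$. For $\xi$ in a dense subset of the hyperplane $(d-d_\gamma)^\perp$, the only coincidence among the $u_\sigma$ is $u_{\mathrm{id}}=u_\gamma$. Subtracting row $\mathrm{id}$ from row $\gamma$ gives
$$0=\big(e^{\langle\xi,y_\gamma\rangle}-e^{\langle\xi,y\rangle}\big)\,\det\big[e^{\lambda_iu_\sigma}\big]_{\sigma\neq\gamma,\ i<N}.$$
By (F2), $y-y_\gamma$ is orthogonal to that hyperplane, so $y-y_\gamma=\lambda(d-d_\gamma)$ for some $\lambda$. Thus $y-\lambda d$ is fixed by $\gamma$ and is a multiple of $\mathbf 1$.

The last column of the determinant is now proportional to $(e^{\lambda u_\sigma})_\sigma$ for every $\xi$. Choose $\xi$ with all $u_\sigma$ distinct. Then (F2) forces $\lambda=\lambda_i$ for some $i$, which proves the claim.

**Step 5: from collinear to general tuples.** Choose a linear map $L$ with $(X,LX)\in W$ for all $X$, and let $W_0=\{y:(0,y)\in W\}$. For a tuple as in Step 4, the affine space $LX+W_0$ lies in finitely many lines parallel to $\mathbf 1$. Hence $W_0\subseteq\mathbb R\mathbf 1$.

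Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. By Step 4, the polynomial
$$\prod_{i=1}^{N-1}\big\|P\big(L(\lambda_1d,\dots,\lambda_{N-1}d)-\lambda_id\big)\big\|^2$$
vanishes for almost all $(\lambda_1,\dots,\lambda_{N-1},d)$. One of its factors, say the $i$th, therefore vanishes identically. The tuples $(\lambda_1d,\dots,\lambda_{N-1}d)$ span the $X$-space, so $PLX=Px^i$ for all $X$. This settles the case $m=N-1$.

**Step 6: smaller $m$.** By Fubini's theorem, for almost every $X$, almost every completion to $N-1$ points avoids $E$. Given $y$, choose such a completion whose added points lie outside $y+\mathbb R\mathbf 1$, and apply the case $m=N-1$. ∎

### A.3 Proof of Theorem 4.1 and Proposition 4.2

**The data reveal each span.** For $\alpha\in\mathcal G$ and $j\in[m]$, choose a free pair $(e_j,A_j)$ of degree $\alpha+(j-1)\mathbf 1$ with $c_j(e_j,A_j)\ne0$. Let $T$ be the greatest length among these finitely many scripts.

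Put $z_i=\prod_k\mu^i_k$. Then $v_{\alpha+(j-1)\mathbf 1}(x^i)=z_i^{\,j-1}v_\alpha(x^i)$. By (1), the data vector of $(e_j,A_j)$ is
$$\sum_i w_i\,c_i(e_j,A_j)\,z_i^{\,j-1}\,v_\alpha(x^i).$$
The determinant of the $m\times m$ coefficient matrix is a polynomial in $z_1,\dots,z_m$. Its monomial $\prod_iz_i^{\,i-1}$ has coefficient $\prod_iw_ic_i(e_i,A_i)\neq0$. So for almost every $X$, these $m$ data vectors span $U_\alpha(X)$. By (F1), this space has dimension $m$.

**Uniqueness.** Let a competing population have log-profiles $Y=(y^1,\dots,y^{m'})$ with $m'\le m$. By Lemma A.1 it has the same data vectors. By (1) these lie in $U_\alpha(Y)$, so $U_\alpha(X)\subseteq U_\alpha(Y)$.

Comparing dimensions gives $m'=m$ and $U_\alpha(Y)=U_\alpha(X)$ for every $\alpha\in\mathcal G$. Lemma A.2 puts each $y^j$ in some line $x^i+\mathbb R\mathbf 1$. Different $j$ give different $i$, because the vectors $v_\alpha(y^j)$ are independent. This proves part 1.

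**A first-order condition.** Centering the $x^i$ does not change the spans, so now take $X\in(\mathbf 1^\perp)^m$. Let $\Pi_\alpha(X)$ be the orthogonal projection onto $U_\alpha(X)$. The map $X\mapsto(\Pi_\alpha(X))_{\alpha\in\mathcal G}$ is analytic on the open set where all these spans have dimension $m$.

On each component of that set, its differential has maximal rank almost everywhere. If this rank were below $m(K-1)$, the constant-rank theorem would give an infinite fiber through almost every point of the component, contradicting Lemma A.2. So the differential is injective almost everywhere. In particular, for each $i$ and each nonzero $\delta\perp\mathbf 1$, some $\alpha\in\mathcal G$ has $\partial_\delta v_\alpha(x^i)\notin U_\alpha(X)$.

Let $\mathcal C\subset\mathbf 1^\perp$ be the known compact set, and define
$$J(y)=\sum_{\alpha\in\mathcal G}\|(I-\Pi_\alpha)v_\alpha(y)\|.$$
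Its zeros in $\mathcal C$ are exactly the $x^i$. The first-order condition near these points, and compactness elsewhere, give $J(y)\ge c_0\min_i\|y-x^i\|$ on $\mathcal C$ for some $c_0>0$.

**Estimation.** For $\alpha\in\mathcal G$, form the matrix of all data vectors (1) from free scripts of length at most $T$ with degree in $\alpha+\mathbb N\mathbf 1$. Its column space is $U_\alpha(X)$. By Lemma A.1, empirical frequencies estimate this matrix with error $O_P(n^{-1/2})$.

Let $\widehat\Pi_\alpha$ project onto the estimated left singular vectors whose singular values exceed $n^{-1/4}$. Then $\widehat\Pi_\alpha-\Pi_\alpha=O_P(n^{-1/2})$, so the resulting $\widehat J$ satisfies $\sup_{\mathcal C}|\widehat J-J|=O_P(n^{-1/2})$. With probability tending to one, the set
$$\{y\in\mathcal C:\widehat J(y)\le n^{-1/2}\log n\}$$
contains every $x^i$ and lies within $2c_0^{-1}n^{-1/2}\log n$ of them. This proves part 2. ∎

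**Proposition 4.2.** We use the generalized trisecant lemma [5, Proposition 2.6]: if an irreducible complex projective variety lies in no hyperplane and has codimension at least $m$, then the span of $m$ general points meets it only in those points.

Take $\alpha=(0,1,\dots,K-1)$. The $N$ coordinates of $v_\alpha$ are distinct monomials in $\mu$ of equal degree, and every ratio $\mu_k/\mu_l$ is a ratio of two of them. The closure of their projective image is therefore irreducible, lies in no hyperplane, and has codimension $N-K$. Each image point determines $\mu$ up to scale.

A proper complex algebraic subset has measure zero among real parameters. So Lemma A.2 holds with $\mathcal G=\{\alpha\}$ when $m\le N-K$, and the proof above applies unchanged.

Now fix a required degree $\beta$ and put $t=|\beta|+1\le T$. Take $A=[t-1]$ and a free script of length $t$ and degree $\beta$ with $a_t=a_{t-1}$. Consider the neutral user who always chooses uniformly, except that she repeats her last arm in round $t$ after $t-1$ successes. She has $c(e,A)=K^{-(t-1)}(1-1/K)\ne0$. Hence the linear function $c(e,A)$ vanishes only on a null subset of the polytope. ∎

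### A.4 Proof of Theorem 4.3

A positive array $p$ defines a $T$-round behavior exactly when $\sum_ap((a),\varnothing)=1$ and
$$\sum_ap((e,b,a),R)=p(e,R\setminus\{t\})$$
for all scripts $e$ of length $t<T$, all $b$ and all $R\subseteq[t]$. In terms of $c$, these conditions read
$$\sum_ac((a),\varnothing)=1,\qquad \sum_ac((e,b,a),A)=\begin{cases}c(e,A),&t\notin A,\\0,&t\in A.\end{cases}\tag{2}$$
Each equation involves a single degree, and only the one of degree zero is inhomogeneous. We may therefore mix the groups differently at different degrees.

For an $S_K$-orbit $O$ of degrees, let $V_O(X)$ be the matrix with entries $e^{\langle\beta,x^i\rangle}$, for $\beta\in O$ and $i\in[m]$. It has at most $N\le m$ rows. By (F1), for almost every $X$ it has full row rank for every $O$.

Only finitely many orbits occur up to horizon $T$. For these, and for $Y$ close to $X$, define
$$M_O=I+V_O(Y)^+\big(V_O(X)-V_O(Y)\big),$$
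where $+$ denotes the pseudoinverse. Then $V_O(Y)M_O=V_O(X)$, and $M_O\to I$ as $Y\to X$. Also $M_{\{0\}}=I$.

Define new coefficients by
$$w_j\,c'_j(e,A)=\sum_i(M_O)_{ji}\,w_i\,c_i(e,A),\qquad\text{where }\alpha(e,A)\in O.$$
They satisfy (2). They are neutral, because relabeling preserves $O$. By full support, the corresponding arrays $p'_j$ are positive when $Y$ is close enough to $X$. They therefore define behaviors, which we extend by uniform play after round $T$.

Give behavior $j$ the log-profile $y^j$ and the share $w_j$. The identity $V_O(Y)M_O=V_O(X)$ shows that every $D(e,A)$ up to length $T$ is unchanged. Lemma A.1 gives $T$-equivalence. ∎

### A.5 Proof of Proposition 3.4

Neutrality is immediate. Full support holds because Beta densities are positive on $(0,1)$.

Fix $\alpha$. Let $e_n$ be a free script that plays each arm $k$ exactly $\alpha_k$ times, in a fixed order, and then proposes arm 1 another $n$ times. Let $A$ consist of the first $|\alpha|$ rounds.

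The number $c(e_n,A)$ is the average over users of a polynomial in finitely many values of $u$ and $f^\kappa$. By dominated convergence it is continuous for $\kappa\ge0$ and holomorphic for $\operatorname{Re}\kappa>0$. It suffices to find $n$ for which it is nonzero at $\kappa=0$. Its positive zeros are then countable, and there are countably many $\alpha$.

At $\kappa=0$, failures are perceived correctly. Sum over the perceived outcomes in $A$. In each of these rounds, the alternating sum over $R$ replaces the perception probability by $u(\tilde\mu)$ for a perceived success and by $-u(\tilde\mu)$ for a perceived failure. Grouping by the vector $s$ of perceived success counts gives
$$c(e_n,A)=\sum_{0\le s\le\alpha}(-1)^{|\alpha|-|s|}\,W(s)\prod_{l=0}^{n-1}q_l(s),\tag{3}$$
where $W(s)>0$ does not depend on $n$. Here $q_l(s)$ is the probability that $\vartheta\sim\mathrm{Beta}(a_0+s_1,\,b_0+\alpha_1-s_1+l)$ exceeds independent draws from $\mathrm{Beta}(a_0+s_k,\,b_0+\alpha_k-s_k)$ for $k\ge2$.

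Put $r=\sum_{k\ge2}(a_0+s_k)$. The product of the competitors' distribution functions is $\vartheta^r\psi(\vartheta)$. The function $\psi$ is bounded, is continuous and positive at zero, and does not depend on $s_1$. The law of $\vartheta$ tilted by $\vartheta^r$ concentrates at zero as $l\to\infty$. Hence
$$q_l(s)\sim\psi(0)\,\mathbb E\vartheta^r\sim\psi(0)\,\frac{\Gamma(a_0+s_1+r)}{\Gamma(a_0+s_1)}\,l^{-r}.$$

Let $s^*=(\alpha_1,0,\dots,0)$. Any other $s$ has either a larger $r$, or the same $r$ and $\psi$ with a strictly smaller Gamma ratio. So $\lim_lq_l(s)/q_l(s^*)<1$. The term $s^*$ dominates (3), which is therefore nonzero for large $n$. ∎

### A.6 Proof of Theorem 5.3: harmonic moments are identifiable

The power sums generate the symmetric polynomials. So every symmetric constant-coefficient differential operator without constant term annihilates $\mathcal H$. Taylor's formula then gives the mean-value property
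$$\frac1N\sum_\sigma h(x+z_\sigma)=h(x)\qquad(h\in\mathcal H,\ x,z\in\mathbb R^K).\tag{4}$$

**The estimator.** Let $L=\frac32\log T$. Take a smooth function $\theta$ supported in $[0,L]$ that equals one on $[1,L-1]$, is monotone on the two remaining intervals, and has derivative bounded uniformly in $T$. Put $\Theta(z)=\prod_k\theta(z_k)$ and $\mathcal D=\partial_1\cdots\partial_K$.

For each user, draw $\zeta$ uniformly from $[0,L]^K$. Zero each reward of arm $k$ independently with probability $1-e^{-\zeta_k}$. Record
$$Y=(-L)^K\,\mathcal D(h\Theta)(\zeta)\;\mathbf 1\{\text{undecided at }T\}.$$
We show, using only (S2), that
$$\mathbb EY-\mathbb E[F_T(0)h(x)]\to0.\tag{5}$$
With (S1), this gives $\mathbb EY\to\int h\,dG$. Since $|Y|=O((\log T)^{K+\deg h})$, the average over $n=T$ users is then consistent.

**Two bounds.** Fix a user and let $\Phi(z)=F_T(e^{-z})$. This function is symmetric by neutrality, and smooth because $F_T$ is a polynomial. For smooth $\psi$ supported in $Q=[0,2\log T]^K$, put
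$$\Lambda(\psi)=\int\psi\,\mathcal D\Phi=(-1)^K\int(\mathcal D\psi)\,\Phi.$$
Let $\epsilon_T$ be the integral of $\Phi$ over $Q\cap\{\min_kz_k\le M+1\}$. By (S2), $\mathbb E\epsilon_T$ decays faster than every power of $\log T$.

- If $\psi$ is supported where $z_k\le M+1$, then $|\Lambda(\psi)|\le\|\mathcal D\psi\|_\infty\,\epsilon_T$.
- If $\psi$ is supported where $z_k\ge L-1$, then $|\Lambda(\psi)|\le\|\mathcal D\psi\|_\infty\,|Q|\,e\,T^{-1/2}$.

For the second bound, subtract from $\Phi$ its value with arm $k$'s mean set to zero. The subtracted function does not depend on $z_k$, so it integrates to zero against $\mathcal D\psi$. By coupling the rewards, the difference is at most $Te^{-z_k}\le eT^{-1/2}$.

**Recentering.** The user faces means $e^{x-\zeta}$. For large $T$, the substitution $z=\zeta-x$ gives
$$\mathbb E[Y\mid\text{user}]=\Lambda\big(h(x+\cdot)\,\Theta(x+\cdot)\big).$$
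Expand $\Theta(x+z)-\Theta(z)$ as a telescoping sum over coordinates. Its $k$th term contains the factor $\theta(x_k+z_k)-\theta(z_k)$, which vanishes for $z_k\in[M+1,L-1]$.

After multiplication by $h(x+z)$, each term therefore splits into one function of each type above, with $\|\mathcal D\psi\|_\infty=O((\log T)^{\deg h})$. So replacing $\Theta(x+\cdot)$ by $\Theta$ changes the population average by $o(1)$.

**Cancellation of the unknown behavior.** The function $\Theta\,\mathcal D\Phi$ is symmetric. By (4),
$$\Lambda\big(h(x+\cdot)\,\Theta\big)=h(x)\,\Lambda(\Theta).$$
Finally, $\Lambda(\Theta)=\int\Phi(z)\prod_k(-\theta'(z_k))\,dz$. The function $-\theta'$ is a probability density on $[L-1,L]$ minus a probability density on $[0,1]$. In the expanded product, each term containing the latter contributes $O(\epsilon_T)$. The remaining term is $F_T(0)+O(T^{-1/2})$, again by coupling. This proves (5). ∎

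### A.7 Proof of Theorem 5.3: nothing else is identifiable

**Lemma A.3.** *Consider a Thompson sampler with uniform priors who perceives failures correctly and notices each success on arm $k$ with probability $e^{-z_k}$, recording it as a failure otherwise. She satisfies (S1) and (S2), uniformly over bounded sets of $z\ge0$.*

*Proof.* For (S1), let $n_k(t)$ count the pulls of arm $k$. With no rewards, its posterior is $\mathrm{Beta}(1,1+n_k(t))$. So whenever $n_k(t)>t/2$, it is chosen next with probability at most $1/2$.

Suppose $n_k(T)>3T/4$, and let $\tau\le T$ be the last time with $n_k(\tau)\le\tau/2$. The martingale obtained by compensating $n_k$ then gains at least $T/4-1/2$ between $\tau$ and $T$. By Kolmogorov's maximal inequality, this has probability $O(1/T)$.

For (S2), note that on $\{\max_k\nu_k\ge\eta\}$ the largest perceived mean $\nu_ke^{-z_k}$ is bounded below. The probability that, in addition, the top two perceived means are within $T^{-1/4}$ is therefore $O(T^{-1/4})$.

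Otherwise, use the bound of [1]: Thompson Sampling with uniform priors has expected regret $O(\sqrt{KT\log T})$ on every Bernoulli bandit. An undecided user has regret at least $T^{3/4}/4$ in the perceived bandit. By Markov's inequality, she is undecided with probability $O(T^{-1/4}\sqrt{\log T})$. ∎

**Step 1: invisible moves.** Let $X\le0$ and $Z\ge0$ be bounded random vectors with any joint law, and let $\sigma$ be an independent uniform permutation. Compare two populations:

- users of Lemma A.3 with log-profile $X$ and inattention $Z_\sigma$, where $\sigma$ is the user's private randomness;
- unbiased Thompson samplers with log-profile $X-Z_\sigma$.

Both are neutral and settling. Given $(X,Z,\sigma)$, in both populations a zeroed round is perceived as a failure, and any other round on arm $k$ is perceived as a success with probability $e^{X_k-Z_{\sigma(k)}}$. So they are $T$-equivalent for all $T$.

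Let $\Psi$ be identifiable. Taking $Z$ to be a constant multiple of $\mathbf 1$ shows that $\Psi$ is invariant under shifts along $\mathbf 1$. We use this to extend $\Psi$ to all compactly supported laws on $\mathbb R^K$. After shifting, the comparison above gives
$$\Psi(\text{law of }X)=\Psi(\text{law of }X+Z_\sigma)$$
for every bounded pair $(X,Z)$.

Let $\approx$ be the equivalence relation generated by these moves on compactly supported positive measures of any finite mass. It respects scalar multiples. It also respects sums, since we may take $Z=0$ on any added mass. Moreover, $G\approx G*\chi$ for every compactly supported permutation-invariant probability measure $\chi$.

It suffices to show that probability measures $G,G'$ with equal harmonic moments satisfy $G\approx G'$.

**Step 2: dividing by power sums.** Let $\mathcal I$ be the ideal of $\mathbb R[\xi_1,\dots,\xi_K]$ generated by $p_j=\sum_k\xi_k^j$ for $1\le j\le K$. Expanding $\prod_l(\xi_k-\xi_l)=0$ in elementary symmetric polynomials shows that $\xi_k^K\in\mathcal I$. So $\mathcal I$ contains every monomial of degree $r=K(K-1)+1$.

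Taylor's formula with integral remainder gives an identity of distributions
$$G-G'=q(\partial)\delta_0+\sum_{|\beta|=r}\partial^\beta S_\beta,$$
with $q$ a polynomial and each $S_\beta$ a compactly supported signed measure. The left side and the last sum annihilate $\mathcal H$, so $q(\partial)\delta_0$ does too.

For the inner product $\langle q,h\rangle=(q(\partial)h)(0)$, the graded space $\mathcal H$ is the orthogonal complement of the graded ideal $\mathcal I$ in each degree. Hence $q\in\mathcal I$, and
$$G-G'=\sum_{j=1}^Kp_j(\partial)\,g_j$$
for some compactly supported distributions $g_j$.

**Step 3: equivalence after adding mass.** Let $\varphi$ be a smooth, compactly supported, permutation-invariant probability density. The function $p_j(\partial)\varphi$ is invariant and has integral zero. It is therefore a multiple of $\chi_j^+-\chi_j^-$, for compactly supported invariant probability densities $\chi_j^\pm$. Consequently
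$$(G-G')*\varphi*\varphi=\sum_jH_j*(\chi_j^+-\chi_j^-),$$
where each $H_j$ is a multiple of $g_j*\varphi$, and so is bounded with compact support.

Split $H_j=H_j^+-H_j^-$ into positive and negative parts and rearrange:
$$G*\varphi*\varphi+\sum_j\big(H_j^+*\chi_j^-+H_j^-*\chi_j^+\big)=G'*\varphi*\varphi+\sum_j\big(H_j^+*\chi_j^++H_j^-*\chi_j^-\big).$$
Removing the invariant convolutions gives
$$G+\rho\approx G'+\rho,\qquad \rho=\sum_j|H_j|.\tag{6}$$

**Step 4: removing the added mass.** Convolve $G$ and $G'$ with the uniform law on a large centered cube. Both resulting densities are bounded below on the support of $\rho$. So for some integer $n\ge2$, each of $G$ and $G'$ is equivalent to a measure that dominates $2\rho/n$.

Put $G_i=(1-i/n)G+(i/n)G'$. For $0\le i<n$,
$$G_i=\tfrac1nG+C_i,\qquad G_{i+1}=\tfrac1nG'+C_i,$$
where $C_i$ is a nonnegative combination of $G$ and $G'$ with mass $1-1/n\ge1/2$. Hence $C_i\approx\rho/n+C_i'$ for some nonnegative measure $C_i'$. By (6),
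$$G_i\approx\tfrac1n(G+\rho)+C_i'\approx\tfrac1n(G'+\rho)+C_i'\approx G_{i+1}.$$
Thus $G=G_0\approx G_n=G'$, and $\Psi(G)=\Psi(G')$. ∎

### A.8 Proof of Corollaries 5.4 and 5.5

**Corollary 5.4.** Sufficiency holds because $x_1-x_2\in\mathcal H$.

Conversely, suppose $\int h\,dG$ is identifiable. A finitely supported signed measure on $(-\infty,0]^K$ that annihilates $\mathcal H$ has mass zero. It is thus a multiple of a difference of two laws with equal harmonic moments, and by Theorem 5.3 it annihilates $h$. Since $\mathcal H$ is finite-dimensional, $h$ is the restriction of an element of $\mathcal H$.

Elements of $\mathcal H$ are invariant under shifts along $\mathbf 1$, so $h(x)(x_1-x_2)\ge0$ on all of $\mathbb R^K$. Suppose $h\neq0$, and let $h_d$ be its top homogeneous part, of degree $d$. The nonzero polynomial $h_d(x)(x_1-x_2)$ is nonnegative, so it has positive integral over the unit sphere.

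Both factors have zero Laplacian, and spherical harmonics of different degrees are orthogonal. Hence $d=1$. An affine function with the required sign vanishes on $\{x_1=x_2\}$, so it equals $C(x_1-x_2)$ with $C\ge0$. ∎

**Corollary 5.5.** Theorem 4.1 matches the log-profiles up to shifts along $\mathbf 1$, and these shifts do not affect elements of $\mathcal H$. If the competing shares are $w_i'$, Theorem 5.3 gives
$$\sum_i(w_i-w_i')\,h(x^i)=0\qquad\text{for all }h\in\mathcal H.$$
Since $m<\dim\mathcal H$, (F1) gives $w=w'$ for almost every $X$. ∎
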